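\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Ex}{\mathbb E}
\newcommand{\M}{\mathfrak M}
\newcommand{\Zs}{\mathcal Z}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mean}{\operatorname{mean}}

\begin{document}

\title{The Resolution Power of Droplet Holography:\\ Exact Threshold and Greedy Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In-line holography locates droplets from a single diffraction pattern. Denis, Lorenz and Trede gave sufficient conditions for exact recovery of a droplet jet and regarded them as a first step towards the resolution power of the method. In this paper we calculate the resolution power for their model, with arbitrary positions in a plane and arbitrary real amplitudes.

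Let $\lambda$ be the wavelength and $z$ the distance to the camera. We prove that the hologram determines clouds of minimal distance $\rho$, with a Lipschitz constant independent of the number of droplets, if and only if $\rho>\sqrt{8\lambda z/3}$. The critical concentration is $\sqrt3/(4\lambda z)$. Neither value depends on the droplet radius, and both are attained by two interlaced hexagonal lattices. At any concentration, a separated set of positions can be unstable only if it contains large approximate pieces of a lattice which resonates with $\lambda z$. Finally, a greedy algorithm recovers positions and amplitudes up to the noise level in the whole range above the threshold.
\end{abstract}

\section{Introduction}

We consider the linear inverse problem of in-line holography. Droplets of radius $r$ lie in a plane at distance $z$ from a camera and are illuminated with wavelength $\lambda$. A \emph{cloud} is a finite measure
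\[
u=\sum_{j=1}^N\alpha_j\delta_{x_j},\qquad \alpha_j\in\R,\quad x_j\in\R^2 .
\]
It is \emph{$\rho$-separated} if its points have mutual distances at least $\rho$. After the customary linearization~\cite{Soulez,DLT}, its hologram is
\begin{equation}\label{eq:model}
Ku=\chi*\operatorname{Re}(h_z)*u,\qquad
h_z(x)=\frac1{\iota\lambda z}\exp\Big(\frac{\iota\pi|x|^2}{\lambda z}\Big),
\end{equation}
where $\chi$ is the characteristic function of the disc of radius $r$ and $\iota$ is the imaginary unit. The task is to find $u$ from data $v^\varepsilon$ with $\norm{v^\varepsilon-Ku}\le\varepsilon$ in $L^2(\R^2)$.

The Fourier multiplier of $K$ is $\widehat\chi(\xi)\cos(\pi\lambda z|\xi|^2)$. It vanishes on infinitely many circles, and a large cloud can concentrate its spectrum near them. In physical terms, the twin images of many distant droplets can cancel the image of a given one. By the \emph{resolution power} we mean the minimal distance above which the amplification of noise stays bounded, however many droplets there are.

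Denis, Lorenz and Trede~\cite{DLT} extend Tropp's recovery condition for the orthogonal matching pursuit (OMP)~\cite{Tropp} to noisy data. For droplets on a line they deduce a distance which suffices for unknown $N$. They observe that the condition is pessimistic, and they leave the resolution power open. Lorenz, Schiffler and Trede~\cite{LST} treat the same configuration by $\ell^1$ regularization. Maretzke and Hohage~\cite{MH} prove Lipschitz stability for general objects supported in a disc or a strip, with constants that deteriorate as the support widens.

We show that the resolution power equals
\[
\rho_*=\sqrt{8\lambda z/3}.
\]
Conditions which add up absolute values of correlations ignore the phases of the twin image. Our best estimate of this kind, which resembles the uncertainty principle of Donoho and Stark~\cite{DS}, misses the critical concentration by a factor $\sqrt3$. This factor is arithmetic. We prove that a limit of nearly invisible configurations has a component which is periodic with respect to rational lattices. On such a lattice the twin image is a Gauss sum, and a prime which ramifies in the associated imaginary quadratic field forces cancellation. The cancellation is weakest for $\Q(\sqrt{-3})$, that is, for the hexagonal lattice.

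Several ingredients have predecessors. The passage from stability to uniqueness for weak limits is due to Beurling~\cite{Beurling}. Self-imaging of lattices (the Talbot effect), its description by circles in the spectrum and the role of Gauss sums are classical~\cite{WW,Montgomery,BK}. Lev and Olevskii~\cite{LO1,LO2} deduce periodicity from discreteness of both support and spectrum, and our modulated correlations are related to their auxiliary measures. Their theorems do not apply here, since our spectrum may fill circles. For incoherent imaging of Airy discs, Chen and Moitra~\cite{CM} use interlaced lattices to obtain a lower bound for the diffraction limit. The main work below is the converse direction: no configuration is worse than the hexagonal one.

The plan is the following. Section~\ref{sec:main} states the resolution conditions and proves their necessity. Section~\ref{sec:twin} estimates the twin image at high frequencies. Section~\ref{sec:density} contains the central density bound, and section~\ref{sec:stab} derives stability from it. In section~\ref{sec:greedy} we give a greedy algorithm which reaches the threshold. Section~\ref{sec:ex} treats several planes and a typical experimental setup.

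\section{Exact Resolution Conditions}\label{sec:main}

Let $u,u'$ be $\rho$-separated. We call a droplet $\alpha\delta_x$ of $u$ and a droplet $\alpha'\delta_{x'}$ of $u'$ a \emph{pair} if $|x-x'|<\rho/4$. No droplet lies in two pairs. Errors in amplitude and position are measured by
\[
\dist(u,u')^2=\sum_{\text{pairs}}\Big((\alpha-\alpha')^2+(\alpha^2+\alpha'^2)\frac{|x-x'|^2}{\rho^2}\Big)+\sum_{\text{unpaired}}\alpha^2 ,
\]
where the last sum runs over both clouds. A class of $\rho$-separated clouds is \emph{stably resolved} if there is a constant $C$ such that
\begin{equation}\label{eq:stab}
\dist(u,u')\le C\norm{Ku-Ku'}\qquad\text{for all $u,u'$ in the class.}
\end{equation}
We write $\mathcal C(\rho,L,\nu)$ for the class of $\rho$-separated clouds with at most $\nu\pi L^2$ droplets in every open disc of radius $L$.

\begin{theorem}[Resolution Power]\label{thm:main}
Let $r,\lambda,z>0$ and put
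\[
\rho_*=\sqrt{\frac{8\lambda z}{3}},\qquad \nu_*=\frac{\sqrt3}{4\lambda z}.
\]
\begin{enumerate}
\item[(i)] If $\nu<\nu_*$, then $\mathcal C(\rho,L,\nu)$ is stably resolved for all $\rho,L>0$.
\item[(ii)] If $\nu>\nu_*$, $\rho\le\rho_*$ and $L$ is large, then it is not stably resolved.
\item[(iii)] The class of all $\rho$-separated clouds is stably resolved if and only if $\rho>\rho_*$.
\end{enumerate}
\end{theorem}

The second theorem concerns a fixed set of positions of any density. Let $D^+(S)=\lim_{R\to\infty}\sup_y\#(S\cap B_R(y))/(\pi R^2)$. We call a lattice of rank two \emph{rational} if the inner products of its vectors lie in $\lambda z\,\Q$.

\begin{theorem}[Unstable Supports]\label{thm:supp}
Let $S\subset\R^2$ be separated. Suppose that there is no $C$ with $\sum\alpha_j^2\le C\norm{Ku}^2$ for all clouds $u$ supported in $S$. Then $D^+(S)\ge2\nu_*$, and this bound is attained. Moreover, there is a rational lattice each finite subset of which has translates in every $\delta$-neighbourhood of $S$.
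\end{theorem}

From now on we choose the unit of length such that $2\lambda z=1$. Then $\rho_*=2/\sqrt3$ and $\nu_*=\sqrt3/2$. We write
\[
e(t)=\exp(2\pi\iota t),\qquad q(x)=\exp(\iota\pi|x|^2),\qquad \widehat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx .
\]
The multiplier of $K$ becomes $\widehat\chi(\xi)\cos(\pi|\xi|^2/2)$, where $\widehat\chi(\xi)=rJ_1(2\pi r|\xi|)/|\xi|$. The cosine vanishes on
\[
\Zs=\{\xi\in\R^2 : |\xi|^2\text{ is an odd integer}\}.
\]

\begin{proposition}[Hexagonal Ambiguity]\label{prop:hex}
Let $S=\{(j,k/\sqrt3):j,k\in\Z\}$, and let $X$ and $X'$ consist of its points with $j+k$ even and odd, respectively. Both are translates of a hexagonal lattice with minimal distance $\rho_*$ and density $\nu_*$, and $K\delta_X=K\delta_{X'}$. The restrictions $u_n,u_n'$ of the counting measures $\delta_X,\delta_{X'}$ to $0\le j,k<n$ satisfy, for every $\rho\le\rho_*$,
\[
\dist(u_n,u_n')=n,\qquad \norm{Ku_n-Ku_n'}=o(n).
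\]
\end{proposition}

\begin{proof}
The lattice $X$ is spanned by $(1,1/\sqrt3)$ and $(0,2/\sqrt3)$, and $X'$ has distance $\rho_*/2$ from it. By Poisson's formula, the spectrum of $\delta_X-\delta_{X'}$ consists of the points
\begin{equation}\label{eq:hex}
\xi=\big(j+\tfrac12,\sqrt3(k+\tfrac12)\big),\qquad |\xi|^2=j(j+1)+3k(k+1)+1 .
\end{equation}
They lie in $\Zs$, so the holograms coincide. The function $n^{-2}|\widehat u_n-\widehat u_n'|^2$ is a product of two Fej\'er kernels. It has the period lattice $\Z\times\sqrt3\Z$ and concentrates at the points~\eqref{eq:hex}. Since $|\widehat\chi|^2=O(|\xi|^{-3})$, the periodization of the squared multiplier is continuous. It vanishes at these points, which proves the last assertion.
\end{proof}

This proves theorem~\ref{thm:main}(ii), the necessity in~(iii), and the sharpness in theorem~\ref{thm:supp}. By Oler's inequality~\cite{Oler}, a disc of radius $L$ contains at most $2\pi L^2/(\sqrt3\rho^2)+\pi L/\rho+1$ points of a $\rho$-separated set. Hence the sufficiency in~(iii) follows from~(i).

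\begin{remark}\label{rem:nonlinear}
The ambiguity survives without linearization. For $r\le\rho_*/8$ the exact intensities $|1-\chi*h_z*\delta_X|^2$ and $|1-\chi*h_z*\delta_{X'}|^2$ agree almost everywhere. Indeed, the multiplier $\exp(-\iota\pi|\xi|^2/2)$ of $h_z$ has period $2$ in $j$ and $k$ on the spectrum $(j,\sqrt3k)$ of $\delta_S$. On~\eqref{eq:hex} it changes sign when $j$ or $k$ increases by $2$. Thus $h_z*(\delta_X+\delta_{X'})$ is carried by $\frac12S$, and $h_z*(\delta_X-\delta_{X'})$ by $\frac12S+\frac14(1,1/\sqrt3)$. These sets have distance $\rho_*/4$, and the second measure is purely imaginary. So the two fields are equal or complex conjugate at almost every point.
\end{remark}

\section{The Twin Image at High Frequencies}\label{sec:twin}

We shall prove stability even for the blurred hologram
\[
Au=G*Ku=\psi*u,\qquad G(x)=\exp(-\pi|x|^2).
\]
Here $\norm{Au}\le\norm{Ku}$, and $\psi$ is a Schwartz function. The twin image of $f$ is $Uf=h_{2z}*f$. The operator $U$ has the multiplier $\bar q$, and
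\[
Uf=-\iota\,q\,\widehat{qf},\qquad |1+\bar q(\xi)|=2|\cos(\pi|\xi|^2/2)| .
\]
Fix a radial function $W\ge0$ in $C_c^\infty(\R^2\setminus\{0\})$ with $\int W=1$. For $T\ge1$ put
\[
w_T(x)=\int W(\omega)e(Tx\cdot\omega)\,d\omega,\qquad
\ip{\mu}{\mu'}_T=\int W(\omega)\,\widehat\mu(T\omega)\overline{\widehat{\mu'}(T\omega)}\,d\omega .
\]
For real finite measures, $\ip\mu{\mu'}_T$ and $\ip{U\mu}{\mu'}_T$ are the integrals of $w_T(x-y)$ and $Uw_T(x-y)$ against $\mu\otimes\mu'$. Since $q(\cdot/T)w_1\to w_1$ in the Schwartz space $\mathcal S$, we have
\begin{equation}\label{eq:twin}
Uw_T(x)=-\iota\,q(x)\,T^{-2}W_T(x/T),\qquad W_T\to W\ \text{in }\mathcal S .
\end{equation}

Since positions are not confined to a grid, the points of $u-u'$ may be arbitrarily close to each other. We therefore group them.

\begin{definition}
Fix $\eta>0$. A \emph{cluster} is a real measure $\kappa=\alpha\delta_x-\alpha'\delta_{x'}$ of length $d=|x-x'|<\eta$. A single droplet is the case $\alpha'=0$, $x'=x$. A \emph{cluster sum} is a finite sum $\mu=\sum\kappa_j$ whose segments $[x_j,x_j']$ have mutual distances at least $\eta$. We put
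\[
|\kappa|_T^2=(\alpha-\alpha')^2+\alpha'^2\min\{1,Td\}^2,\qquad E_T(\mu)=\sum_j|\kappa_j|_T^2 .
\]
\end{definition}

Constants $C$, and those implied by $\asymp$, depend neither on the clouds nor on $T$. If $u,u'$ are $\rho$-separated and $\eta\le\rho/4$, joining droplets at distance less than $\eta$ makes $u-u'$ a cluster sum with $E_1(u-u')\asymp\dist(u,u')^2$.

Writing $\kappa=(\alpha-\alpha')\delta_x+\alpha'(\delta_x-\delta_{x'})$ and using the mean value theorem gives
\begin{equation}\label{eq:bil}
\Big|\iint F\,d\kappa_i\,d\kappa_j\Big|\le C|\kappa_i|_T|\kappa_j|_T\max_{|\beta|\le2}T^{-|\beta|}\sup|\partial^\beta F| ,
\end{equation}
with the supremum taken over the product of the two segments. Furthermore,
\[
\norm\kappa_T^2=(1-\tfrac t2)(\alpha-\alpha')^2+\tfrac t2(\alpha+\alpha')^2,\qquad t=1-w_T(x-x').
\]
Here $t\asymp\min\{1,Td\}^2$, and $t$ stays away from $2$. With~\eqref{eq:bil} and the decay of $w_1$ we obtain, uniformly in $\mu$ as $T\to\infty$,
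\begin{equation}\label{eq:diag}
\norm\kappa_T\asymp|\kappa|_T,\qquad \norm\mu_T^2=(1+o(1))\sum_j\norm{\kappa_j}_T^2 .
\end{equation}
Fix a smooth function $\varphi\ge0$, $\varphi\ne0$, supported in $B_{\eta/2}(0)$. The same computations give
\begin{equation}\label{eq:low}
\norm{\varphi*\mu}^2\asymp E_1(\mu),\qquad
|\ip{A\kappa_i}{A\kappa_j}|\le\frac{C|\kappa_i|_1|\kappa_j|_1}{(1+|x_i-x_j|)^4},\qquad
\norm{A\mu}^2\le CE_1(\mu).
\end{equation}

The next proposition shows that the zeros of $\widehat\chi$ are harmless. This is why the threshold does not depend on $r$.

\begin{proposition}\label{prop:disc}
\begin{enumerate}
\item[(i)] For $\epsilon>0$ and all sufficiently large $T$ there is $C_T$ such that every cluster sum satisfies
\[
\norm{(1+U)\mu}_T^2\le\epsilon E_T(\mu)+C_T\norm{A\mu}^2 .
\]
\item[(ii)] Let $\gamma$ be a translation bounded measure whose Fourier transform $\Gamma$ is a positive measure carried by $\{\widehat\psi=0\}$. Then
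\[
\epsilon_T:=T^{-2}\int W(\xi/T)\,|1+\bar q(\xi)|^2\,d\Gamma(\xi)\to0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For fixed $s\ne0$ let $F_T(x)=\int W(\omega)e(T(s|\omega|+x\cdot\omega))\,d\omega$. For every $\beta$,
\begin{equation}\label{eq:osc}
\sup_x\,(1+|x|)^3\,T^{-|\beta|}|\partial^\beta F_T(x)|\to0 .
\end{equation}
Indeed, for $|x|\ge2|s|$ integration by parts bounds the scaled derivative by $C(T|x|)^{-3}$. For $|x|\le2|s|$, integration in the radial variable gives the bound $C\int_{|\theta|=1}(1+T|s+x\cdot\theta|)^{-1}d\theta$, which tends to zero uniformly.

The trigonometric polynomial $p(t)=|J^{-1}\sum_{j=1}^Je(j(t-\frac14))|^2$ has constant term $1/J$. The large zeros of $\widehat\chi$ satisfy $2r|\xi|\in\Z+\frac14+o(1)$. Hence, for large $T$, the function $\widehat\chi$ has no zero on the compact part of the support of $W(\cdot/T)$ where $p(2r|\xi|)\le\frac12$. On this support we therefore have
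\begin{equation}\label{eq:fejer}
1\le2p(2r|\xi|)+C_T|\widehat\chi(\xi)|^2,\qquad
|1+\bar q(\xi)|^2\le8p(2r|\xi|)+C_T|\widehat\psi(\xi)|^2 .
\end{equation}
Integrate the second inequality against $T^{-2}W(\xi/T)|\widehat\mu|^2d\xi$. By~\eqref{eq:bil}, \eqref{eq:diag} and~\eqref{eq:osc}, the term with $p$ contributes at most $(C/J+o(1))E_T(\mu)$. If we integrate against $T^{-2}W(\xi/T)\,d\Gamma$ instead, it contributes at most $C/J+o(1)$, because $\int w_T\,d\gamma$ is bounded and $\int F_T\,d\gamma\to0$. Since $J$ is arbitrary, both assertions follow.
\end{proof}

For short clusters of density below one it suffices to add up absolute values.

\begin{proposition}\label{prop:short}
For $L>0$ there are $\delta,T_0,C>0$ with the following property. Let all clusters of $\mu$ have length less than $\delta$, and let every open disc of radius $L$ contain at most $0.9\,\pi L^2$ of the points $x_j$. Then $E_T(\mu)\le C\norm{(1+U)\mu}_T^2$ for $T\ge T_0$.
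\end{proposition}

\begin{proof}
Put $x=x_j-x_i$. By~\eqref{eq:twin},
\[
Uw_T(x+y)=-\iota q(x)T^{-2}e(x\cdot y)\big[W(x/T)+R(y)\big],
\]
where $R(y)=q(y)W_T((x+y)/T)-W(x/T)$. Let $\epsilon>0$. For small $\delta$ and large $T$ we have $T^{-|\beta|}|\partial^\beta R(y)|\le\epsilon(1+|x|/T)^{-5}$ whenever $|y|\le2\delta$ and $|\beta|\le2$. Thus~\eqref{eq:bil} gives
\[
|\ip{U\kappa_i}{\kappa_j}_T|\le T^{-2}W(x/T)|\widehat\kappa_i(x)||\widehat\kappa_j(x)|
+\frac{C\epsilon\,|\kappa_i|_T|\kappa_j|_T}{T^2(1+|x|/T)^3}.
\]
Summing and using $2ab\le a^2+b^2$, we get
\[
|\ip{U\mu}\mu_T|\le\sum_i\sum_jf_i(x_j-x_i)+C\epsilon E_T(\mu),\qquad
f_i(\xi)=T^{-2}W(\xi/T)|\widehat\kappa_i(\xi)|^2 .
\]
The function $f_i$ is supported in $|\xi|\le CT$ and has integral $\norm{\kappa_i}_T^2$. From $|\widehat\kappa_i(\xi)|=|\alpha_i-\alpha_i'e(\xi\cdot(x_i-x_i'))|$ we see that $|\nabla f_i|\le CT^{-2}(\delta+1/T)|\kappa_i|_T^2$. Replacing each value of $f_i$ by its average over a disc of radius $L$ yields
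\[
\sum_jf_i(x_j-x_i)\le0.9\norm{\kappa_i}_T^2+C(\delta+1/T)|\kappa_i|_T^2 .
\]
By~\eqref{eq:diag} we can arrange that $|\ip{U\mu}\mu_T|\le0.95\norm\mu_T^2$. Then $\norm{(1+U)\mu}_T^2\ge0.1\norm\mu_T^2$.
\end{proof}

\section{Density Bounds for Invisible Measures}\label{sec:density}

Let $\Lambda=\Z a+\Z a'$ be a lattice with dual lattice $\Lambda^*$ and cell area $|\Lambda|$. By $\mean_l$ we denote the limit of averages over $Q_n=\{ja+j'a':0\le j,j'<n\}$. We use three classical facts.
\begin{itemize}
\item \emph{Wiener's lemma}~\cite{Katznelson}. A \emph{Fourier--Stieltjes sequence} $\int e(\theta\cdot l)\,dm(\theta)$, $l\in\Lambda$, with a complex measure $m$ on $\R^2/\Lambda^*$, is the sum of its almost periodic part $\sum_\theta m(\{\theta\})e(\theta\cdot l)$ and a sequence of mean square zero.
\item \emph{Weyl's theorem}~\cite{Weyl}. A real polynomial on $\Z^2$ with an irrational non-constant coefficient is equidistributed modulo one.
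\item \emph{Jarn\'{\i}k's theorem}~\cite{Jarnik}. A circle of radius at most $R$ contains $O(1+R^{2/3})$ points of a coset of a fixed lattice.
\end{itemize}

\subsection*{Periodic Measures}

\begin{proposition}\label{prop:gauss}
Let $\Lambda$ be rational, and let $\sigma=\sum_xc(x)\delta_x$ be a $\Lambda$-periodic measure with spectrum in $\Zs$. Then
\[
\sup_x|c(x)|\le\frac1{\sqrt3}\cdot\frac1{|\Lambda|}\sum_{x\in\R^2/\Lambda}|c(x)| .
\]
\end{proposition}

\begin{proof}
We may assume $\sigma\ne0$. We first construct additional periods. The spectrum $\Sigma$ lies in $\Lambda^*$, and all inner products on $\Q\Lambda^*=\Q\Lambda$ are rational. Take $\xi_0\in\Sigma$, so that $n_0=|\xi_0|^2$ is odd. Choose $\xi_1\in\Q\Lambda$ orthogonal to $\xi_0$ with $|\xi_1|^2=dn_0$, where $d$ is a positive squarefree integer. In any basis of $\Q\Lambda$ the coordinates of the points of $\Sigma$ have bounded denominators. Let $v_p$ denote the $p$-adic valuation. There are three cases.

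\emph{An odd prime $p$ divides $d$.} Multiplying $\xi_0,\xi_1$ by powers of $p$ and reordering, we get an orthogonal basis $b_0,b_1$ with $v_p(|b_i|^2)=i$. For $\xi=sb_0+tb_1\in\Sigma$, the two terms of the integer $s^2|b_0|^2+t^2|b_1|^2$ cannot have the same valuation. Hence $v_p(t)\ge0$. For a suitable integer $m$ prime to $p$, the vector $h=mb_1/p$ therefore satisfies $h\cdot\Sigma\subset\Z$. The denominator of $|h|^2$ is divisible by $p\ge3$.

\emph{$d=2$.} For $\xi=s\xi_0+t\xi_1\in\Sigma$ we have $v_2(s^2+2t^2)=0$, and hence $v_2(s)=0$. For a suitable odd $m$, the vector $h=m\xi_0/2$ satisfies $h\cdot\Sigma\subset\frac12+\Z$. The denominator of $|h|^2$ is $4$.

\emph{$d=1$.} Now $v_2(s^2+t^2)=0$. This valuation would be odd if $v_2(s)=v_2(t)$, so $v_2(s\pm t)=0$. For a suitable odd $m$, the orthogonal vectors $h_\pm=m(\xi_0\pm\xi_1)/2$ satisfy $h_\pm\cdot\Sigma\subset\frac12+\Z$. Both squared lengths have denominator $2$.

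Each vector $h$ constructed above satisfies $c(\cdot+h)=\pm c$. If $|h|^2=k/b$ in lowest terms, then
\begin{equation}\label{eq:gauss}
\limsup_{J\to\infty}\ \sup_t\Big|\frac1J\sum_{j=1}^Jq(jh)e(jt)\Big|\le b^{-1/2}.
\end{equation}
To see this, put $g_j=q(jh)$. Since $g_{j+b}=(-1)^{kb}g_j$, the sequence is a combination of the $b$ exponentials $e(j(\theta_0+i/b))$. The identity $g_{j+1}=g_1e(jk/b)g_j$ shows that all coefficients have the same modulus, which is $b^{-1/2}$ by Parseval's identity. For each $t$, all but at most one of the exponentials contribute $O(1/J)$ to~\eqref{eq:gauss}.

Finally, $\Sigma\subset\Zs$ implies $U\sigma=-\sigma$. By~\eqref{eq:twin},
\begin{equation}\label{eq:rep}
c(x)=\lim_Tw_T*\sigma(x)=-\lim_TUw_T*\sigma(x)=\lim_T\frac{\iota}{T^2}\sum_yW(y/T)\,c(y)\,q(x-y).
\end{equation}
Replace $y$ by $y+jh$ in the last sum. The change in $W(y/T)$ does not affect the limit, $c(y)$ acquires the factor $(\pm1)^j$, and
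\[
q(x-y-jh)=q(x-y)\,q(jh)\,e(-jh\cdot(x-y)).
\]
Average over $1\le j\le J$, take absolute values and apply~\eqref{eq:gauss}. This bounds $|c(x)|$ by $b^{-1/2}$ times the mass of $|\sigma|$ per unit area. In the first two cases $b\ge3$. In the third case we average along both $h_+$ and $h_-$. By orthogonality the double sum factorizes, and we gain the factor $1/2$.
\end{proof}

\subsection*{Stationary Measures}

We now remove the assumption of periodicity. We say that a set \emph{obeys $N$} if it has at most $N(R)$ points in every open disc of radius $R$. We put $D=\limsup_{R\to\infty}N(R)/(\pi R^2)$ and assume $D<\infty$. For the ergodic theorems used below see~\cite{Krengel}.

\begin{theorem}\label{thm:stat}
Let $\mu=\sum_xc(x)\delta_x\ne0$ be an ergodic stationary random measure on $\R^2$ with uniformly bounded real coefficients, whose support $S=\{c\ne0\}$ obeys $N$. If $\psi*\mu=0$, then $D\ge\sqrt3$. Moreover, almost surely $S$ contains translates of all finite subsets of some rational lattice.
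\end{theorem}

\begin{proof}
\emph{Step 1: choice of a realization.} The autocorrelation
\[
\gamma(B)=\Ex\sum_{y\in[0,1)^2}\sum_{b\in B}c(y)c(y+b)
\]
is translation bounded. Its Fourier transform $\Gamma$ satisfies $\Ex|f*\mu(x)|^2=\int|\widehat f|^2d\Gamma$ for $f\in\mathcal S$. Hence proposition~\ref{prop:disc}(ii) applies. For $\zeta_T=(w_T+Uw_T)*\mu$ it gives $\Ex|\partial^\beta\zeta_T(x)|^2\le CT^{2|\beta|-2}\epsilon_T$. By Sobolev's inequality at scale $1/T$,
\[
\Ex\sup_{B_1(y)}|\zeta_T|^2\le C\sum_{|\beta|\le2}T^{2-2|\beta|}\,\Ex\int_{B_2(y)}|\partial^\beta\zeta_T|^2\le C\epsilon_T .
\]
Choose $T_k\to\infty$ with $\sum\epsilon_{T_k}<\infty$. Almost surely $\zeta_{T_k}\to0$ everywhere. As in~\eqref{eq:rep}, the function $g=c\bar q$ then satisfies
\begin{equation}\label{eq:g}
g(x)=\lim_k\frac\iota{T_k^2}\sum_yW(y/T_k)\,c(y)q(y)\,e(-x\cdot y)\qquad\text{for all }x\in\R^2 .
\end{equation}
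Fix a free ultrafilter on the indices $k$. Let $\M F$ and $\M\sum_yF(y)$ be the corresponding limits of $T_k^{-2}\int W(y/T_k)F(y)\,dy$ and $T_k^{-2}\sum_yW(y/T_k)F(y)$. These means are translation invariant. By the ergodic theorem, they almost surely equal the expectations for any given countable family of bounded stationary quantities.

Define $\gamma_S$ like $\gamma$, with $1_S$ in place of $c$. Its atoms generate a countable group $\mathcal B$. Almost every realization has the following three properties.
\begin{enumerate}
\item[(a)] Let $f_T=w_T/\norm{w_T}$. For each $j\in\Z$ we have $\M|U^jf_T*\mu-(-1)^jf_T*\mu|^2\to0$ as $T\to\infty$ through the integers.
\item[(b)] For every $b\in\R^2$ we have $\M\sum_{y\in S}\#\{y'\in S:0<|y'-y-b|<\delta\}\to0$ as $\delta\to0$. If $b\notin\mathcal B$, then also $\M\sum_{y\in S}1_S(y+b)=0$.
\item[(c)] For every lattice $\Lambda\subset\mathcal B$, the averages of $\delta_S(\cdot+l)$ over $l\in Q_n$ converge vaguely to a measure $\varpi$, and $\varpi(\{x\})=\mean_l1_S(x+l)$ for all $x$.
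\end{enumerate}
In~(a) the expectation is at most $Cj^2\epsilon_T$. For~(b), apply the ergodic theorem to the number of differences in each disc with rational centre and radius, and at each atom of $\gamma_S$; then let such discs shrink to $b$. For~(c), pass to an ergodic component of the action of $\Lambda$. There $\varpi$ is the expectation of $\delta_S$, and the ergodic theorem applies at each of its countably many atoms. At all other points the mean is zero by vague convergence. We fix a realization with~\eqref{eq:g} and (a)--(c).

\emph{Step 2: modulations give translations.} Consider bounded functions on $\R^2$ whose support has boundedly many points per unit disc. Let $\mathcal H$ be the Hilbert space obtained from them with $\ip F{F'}_{\mathcal H}=\M\sum_yF(y)\overline{F'(y)}$. The translations $\tau_aF=F(\cdot-a)$ are commuting unitary operators on $\mathcal H$. Put $e_a(y)=e(a\cdot y)$ and $P(a)=\ip c{e_ac}_{\mathcal H}$. We claim that
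\begin{equation}\label{eq:shear}
P(a)=\ip{(q(a)\tau_a)^jc}{e_ac}_{\mathcal H}\qquad(a\in\R^2,\ j\in\Z).
\end{equation}
For $f,f'\in\mathcal S$ we have
\[
[f,f']:=\M\big((f*\mu)(f'*\mu)\bar e_a\big)=\M\sum_yc(y)e(-a\cdot y)\sum_bc(y+b)V_{f,f'}(b),
\]
where
\[
V_{f,f'}(b)=\int f(x-b)f'(x)e(-a\cdot x)\,dx=\int\widehat f(\xi)\widehat{f'}(a-\xi)e(-b\cdot\xi)\,d\xi .
\]
Since $\bar q(\xi)q(a-\xi)=q(a)e(-a\cdot\xi)$, we get $V_{U^jf,U^{-j}f}(b)=q(a)^jV_{f,f}(b+ja)$. For $f=f_T$ we have $V_{f,f}(0)\to1$ and $|V_{f,f}(b)|\le C(1+T|b|)^{-3}$. By~(b), the number $[U^jf_T,U^{-j}f_T]$ thus converges to the right side of~\eqref{eq:shear}. By~(a) and the boundedness of $\M|f_T*\mu|^2$, the limit does not depend on $j$. This proves the claim.

Let $\Pi_a$ be the orthogonal projection onto the fixed space of $q(a)\tau_a$. Averaging~\eqref{eq:shear} over $j$ and using the mean ergodic theorem, we find
\begin{equation}\label{eq:proj}
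\norm{\Pi_ac}_{\mathcal H}\ge|P(a)|/\norm c_{\mathcal H}.
\end{equation}
Moreover, $P(a)\ne0$ implies $a\in\mathcal B$, by~\eqref{eq:shear} and~(b).

\emph{Step 3: a lattice.} For some $\epsilon_0>0$ the set $\{|c|\ge\epsilon_0\}$ has positive density, so it is not covered by finitely many lines. For every $n$ we can thus choose points $x_1,\dots,x_n$ in it whose differences $x_i-x_j$, $i<j$, are pairwise non-parallel. With suitable unimodular numbers $s_i$, formula~\eqref{eq:g} and the Cauchy--Schwarz inequality give
\[
n^2\epsilon_0^2\le\Big|\M\sum_yc(y)q(y)\sum_is_ie(-x_i\cdot y)\Big|^2\le\norm{1_S}_{\mathcal H}^2\sum_{i,j}|P(x_i-x_j)| .
\]
Since $P$ is bounded, there is $\epsilon_1>0$ such that $|P(a)|\ge\epsilon_1$ for arbitrarily many pairwise non-parallel vectors $a$. By~\eqref{eq:proj} and Bessel's inequality, the vectors $\Pi_ac$ cannot all be mutually orthogonal. Hence $\Pi_a\Pi_{a'}c\ne0$ for two independent vectors $a,a'\in\mathcal B$. Let $\Lambda=\Z a+\Z a'$. The averages
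\[
F_n=n^{-2}\sum_{0\le j,j'<n}(q(a)\tau_a)^j(q(a')\tau_{a'})^{j'}c
\]
converge to $\Pi_a\Pi_{a'}c$, and $\norm{F_n}_{\mathcal H}^2\le\sup|F_n|\cdot\M\sum_y|c(y)|$. Consequently,
\begin{equation}\label{eq:coset}
\liminf_n\ \sup_x\ n^{-2}\sum_{l\in Q_n}c(x+l)^2>0 .
\end{equation}

\emph{Step 4: the lattice is rational.} Along a subsequence, the measures $T_k^{-2}\sum_yW(y/T_k)|c(y)|\delta_{-y}$ converge weakly on $\R^2/\Lambda^*$ to a measure $m$. Passing to a further subsequence in~\eqref{eq:g} for each $x$, we obtain
\[
g(x+l)=\int e(\theta\cdot l)\,dm_x(\theta)\quad(l\in\Lambda),\qquad |m_x|\le m .
\]
The average of $c(x+l)^2=|g(x+l)|^2$ over $Q_n$ differs from $\sum_\theta|m_x(\{\theta\})|^2$ by at most
\[
\iint_{\theta\ne\theta'}\Big|n^{-2}\sum_{l\in Q_n}e((\theta-\theta')\cdot l)\Big|\,dm(\theta)\,dm(\theta').
\]
This bound tends to zero and does not depend on $x$. By~\eqref{eq:coset} there is $x_0$ with $\mean_lc(x_0+l)^2>0$.

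Now $c^2=g^2q^2$, and $g(x_0+l)^2$ is a Fourier--Stieltjes sequence. By Wiener's lemma there is $\theta$ for which the averages of $e(|x_0+l|^2+\theta\cdot l)$ do not tend to zero. By Weyl's theorem $\Lambda$ is rational. We replace $\Lambda$ by a sublattice on which $|l|^2$ is an even integer. Then $c^2$ still has positive mean on some coset, and
\[
c(x+l)=q(x)\,e(x\cdot l)\,g(x+l)
\]
is a Fourier--Stieltjes sequence in $l$ for every $x$.

\emph{Step 5: periodic components.} For $\theta\in\R^2/\Lambda^*$ put
\[
c_\theta(x)=\mean_lc(x+l)e(-\theta\cdot l),\qquad\sigma_\theta=\sum_xc_\theta(x)\delta_x .
\]
We claim that $\sigma_\theta$ has spectrum in $\Zs$, and that $\sigma_\theta=0$ unless $\theta\in\Q\Lambda^*$.

Let $\sigma$ be a vague limit point of the averages of $e(-\theta\cdot l)\mu(\cdot+l)$. By~(c), the variation of these averages on $B_\delta(x)\setminus\{x\}$ is asymptotically at most $C\varpi(\overline{B_\delta(x)}\setminus\{x\})$, which tends to zero with $\delta$. So $\sigma_\theta$ is the atomic part of $\sigma$. We have $\sigma(\cdot+l)=e(\theta\cdot l)\sigma$ and $\psi*\sigma=0$. Hence the Fourier coefficients of $\sigma$ are indexed by $\xi\in\theta+\Lambda^*$, and they vanish unless $\xi\in\Zs$ or $\widehat\chi(\xi)=0$. The zeros of $\widehat\chi$ in $B_R(0)$ fill $O(R)$ circles, so by Jarn\'{\i}k's theorem they have density zero in $\theta+\Lambda^*$.

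Let $s(\xi)$ be the almost periodic sequence of Fourier coefficients of $\sigma_\theta$. Wiener's lemma now shows that $s\,1_{\R^2\setminus\Zs}$ has mean square zero. If $\sigma_\theta\ne0$, then $s$ has positive mean square. Thus $|\xi|^2$ is an integer on a subset of $\theta+\Lambda^*$ of positive density, and Weyl's theorem gives $\theta\in\Q\Lambda^*$. Then $\Zs\cap(\theta+\Lambda^*)$ is periodic. So $s\,1_{\R^2\setminus\Zs}$ is almost periodic with mean square zero, and it vanishes. This proves the claim.

\emph{Step 6: conclusion.} Let $c^{(n)}$ be the sum of the $c_\theta$ over $\theta\in(n!\Lambda)^*/\Lambda^*$. Then $c^{(n)}(x)$ is the mean of $c$ on $x+n!\Lambda$. By step~5, proposition~\ref{prop:gauss} applies to $c^{(n)}$, and on each coset of $\Lambda$ the functions $c^{(n)}$ converge uniformly to the almost periodic part of $c$. Write
\[
\langle F\rangle=\frac1{|\Lambda|}\sum_{x\in\R^2/\Lambda}\mean_lF(x+l).
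\]
Counting points in large parallelograms gives $\langle1_S\rangle\le D$, and hence $0<\langle c^2\rangle<\infty$. We obtain
\[
\langle|c^{(n)}|^2\rangle\le\sup|c^{(n)}|\,\langle|c^{(n)}|\rangle
\le\frac{\langle|c^{(n)}|\rangle^2}{\sqrt3}\le\frac{\langle|c|\rangle^2}{\sqrt3}\le\frac D{\sqrt3}\langle c^2\rangle .
\]
By Fatou's lemma the lower limit of the left side is at least $\langle c^2\rangle$. Therefore $D\ge\sqrt3$.

On some coset the almost periodic part of $c$ is a nonzero uniform limit of periodic sequences. Hence it is bounded away from zero on a coset of a sublattice $\Lambda'$. By Wiener's lemma, $S$ contains a subset of relative density one of this coset. It thus contains a translate of every finite subset of $\Lambda'$.
\end{proof}

\section{Stability above the Threshold}\label{sec:stab}

To apply theorem~\ref{thm:stat} we turn nearly invisible finite measures into an invisible stationary one. The difficulty is to keep the limit from being zero.

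\begin{proposition}\label{prop:limit}
Let $T_n\to\infty$. Let $\mu_n=\sum c_n(x)\delta_x$ be $T_n^{-1/2}$-separated clouds whose supports obey $N$, and suppose that
\[
\sum_xc_n(x)^2=1,\qquad\inf_n\norm{\varphi*\mu_n}>0,\qquad\norm{A\mu_n}\to0,\qquad\norm{(1+U)\mu_n}_{T_n}\to0 .
\]
Then $D\ge\sqrt3$, and every finite subset of some rational lattice is a limit of translated subsets of the supports.
\end{proposition}

\begin{proof}
We omit the index $n$. Let $\omega$ be the probability density proportional to $(1+|x|/T)^{-3}$, and put $a(y)=(\sum_xc(x)^2\omega(x-y))^{1/2}$. Then $\int a^2=1$ and
\begin{equation}\label{eq:slow}
a(y+t)\le(1+|t|/T)^{3/2}a(y).
\end{equation}
By~\eqref{eq:twin} and the Cauchy--Schwarz inequality, $\sum_y|c(y)||Uw_T(x-y)|\le C_1a(x)$. Let $\mu'$ be the restriction of $\mu$ to $B=\{|c|>2C_1a\}$. The separation gives $\sum_{y\ne x}|w_T(x-y)|=o(1)$ uniformly, with $x,y$ in the support. Hence
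\[
\sum_Bc^2=\ip\mu{\mu'}_T+o(1)\le|\ip{U\mu}{\mu'}_T|+o(1)\le C_1\sum_B|c|a+o(1)\le\frac12\sum_Bc^2+o(1).
\]
So $\sum_Bc^2\to0$, and $\norm{f*\mu'}\to0$ for every $f\in\mathcal S$.

Choose a random point $Y$ with density $a^2$, and put $\widetilde\mu=(\mu-\mu')(\cdot+Y)/a(Y)$. By~\eqref{eq:slow}, its coefficient at $x$ is at most $2C_1(1+|x|/T)^{3/2}$ in modulus. These random measures lie in a fixed vaguely compact metrizable set, on which pairing with a Schwartz function is continuous. A subsequence converges in law to a random measure $\mu_\infty$. It is stationary, because $a(y+t)/a(y)\to1$ uniformly in $y$ for each $t$.

Almost every realization of $\mu_\infty$ is a vague limit of realizations of $\widetilde\mu$. Hence its support obeys $N$, and its coefficients are bounded by $2C_1N(1)$. For $f\in\mathcal S$ we have $\Ex|f*\widetilde\mu(x)|^2=\norm{f*(\mu-\mu')}^2$. With $f=\psi$ this gives $\psi*\mu_\infty=0$ almost surely. With $f=\varphi$ it shows that $\mu_\infty\ne0$ with positive probability. Now apply theorem~\ref{thm:stat} to a nonzero ergodic component.
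\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:supp}]
There are clouds $\mu_n$ on $S$ with $\sum c_n^2=1$ and $\norm{A\mu_n}\to0$. They are cluster sums of single droplets, so $E_T(\mu_n)=1$ for all $T$. If $T_n\to\infty$ slowly enough, proposition~\ref{prop:disc}(i) gives $\norm{(1+U)\mu_n}_{T_n}\to0$. By~\eqref{eq:low}, proposition~\ref{prop:limit} applies with $D=D^+(S)$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}(i)]
We prove~\eqref{eq:stab} with $A$ in place of $K$. If it fails, there are differences $\mu_n=u_n-u_n'$ of clouds in $\mathcal C(\rho,L,\nu)$ with $E_1(\mu_n)=1$ and $\norm{A\mu_n}\to0$. Their supports obey $N(R)=2\nu\pi(R+L)^2$, so that $D=2\nu<\sqrt3$. Since $E_T\le T^2E_1$, we may assume that $E(T)=\lim_nE_T(\mu_n)$ exists for all integers $T\ge1$.

We first show that $E$ is bounded. Take $\delta$ from proposition~\ref{prop:short}. Write $\mu_n=\mu_n'+\mu_n''$, where $\mu_n'$ consists of the pairs of length less than $\delta$. The points $x_j$ of these pairs belong to $u_n$, and $\nu<\sqrt3/2<0.9$. So proposition~\ref{prop:short} applies to $\mu_n'$. The remaining clusters satisfy $E_T(\mu_n'')\le CE_1(\mu_n'')\le C$ for all $T$. For large $T$, proposition~\ref{prop:disc}(i) and~\eqref{eq:diag} give
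\[
E_T(\mu_n)\le C\norm{(1+U)\mu_n'}_T^2+C\le C\norm{(1+U)\mu_n}_T^2+C
\le\tfrac12E_T(\mu_n)+C_T\norm{A\mu_n}^2+C .
\]
Thus the increasing function $E$ is bounded, and it converges as $T\to\infty$.

We can therefore choose integers $t_n\to\infty$ so slowly that, with $T_n=t_n^4$,
\[
E_{T_n}(\mu_n)\le C,\qquad E_{T_n}(\mu_n)-E_{t_n}(\mu_n)\to0,\qquad\norm{(1+U)\mu_n}_{T_n}\to0 .
\]
Replace each pair of length $d<t_n^{-2}$ by $(\alpha-\alpha')\delta_x$. This subtracts the cluster sum $\sigma_n=\sum\alpha'(\delta_x-\delta_{x'})$. For these pairs $\min\{1,t_nd\}\le t_n^{-1}\min\{1,T_nd\}$, so that for large $n$
\[
E_1(\sigma_n)\le E_{T_n}(\sigma_n)\le2\big(E_{T_n}(\mu_n)-E_{t_n}(\mu_n)\big)\to0 .
\]
By~\eqref{eq:diag} and~\eqref{eq:low}, the norms $\norm{\sigma_n}_{T_n}$, $\norm{A\sigma_n}$ and $\norm{\varphi*\sigma_n}$ tend to zero. The clouds $\mu_n-\sigma_n$ are $T_n^{-1/2}$-separated for large $n$. The remaining pairs satisfy $|\kappa|_{T_n}^2\asymp\alpha^2+\alpha'^2$, so the sums of the squared coefficients are $\asymp1$. After normalization, proposition~\ref{prop:limit} yields $D\ge\sqrt3$, a contradiction.
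\end{proof}

\section{Greedy Inversion in the Presence of Noise}\label{sec:greedy}

With continuous positions, OMP in general selects a slightly wrong point already in its first step~\cite{DLT}, and it never removes a point. We therefore allow each greedy step to revise the cloud inside one window of fixed size. Let $u$ be $\rho$-separated with $\rho>\rho_*$ and supported in a closed square $\Omega$. Fix $\rho'\in(\rho_*,\rho)$. Call a cloud \emph{admissible} if it is $\rho'$-separated and supported in $\Omega$, and form $\dist$ with $\rho'$.

\begin{algorithm}[Window Pursuit]\label{alg}
Put $v=G*v^\varepsilon$ and $u^0=0$. While $\norm{v-Au^k}>2\varepsilon$, let $u^{k+1}$ minimize $\norm{v-A\widetilde u}$ among all admissible clouds $\widetilde u$ for which $\widetilde u-u^k$ is supported in some closed square of side $R$.
\end{algorithm}

The minimum exists, because positions range over a compact set and the stability estimate for $A$ bounds the amplitudes. The number of unknowns in one window does not depend on $N$ or $\Omega$.

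\begin{theorem}[Error Bound for the Window Pursuit]\label{thm:greedy}
There are $R$ and $C$, depending only on $\rho,\rho'$ and $r$, with the following property. If the side of $\Omega$ is at least $R$ and $\norm{v^\varepsilon-Ku}\le\varepsilon$ with $\varepsilon>0$, then algorithm~\ref{alg} stops after at most $1+C|\Omega|\log_+(\norm{v^\varepsilon}/\varepsilon)$ steps, and its output satisfies $\dist(u,u^k)\le C\varepsilon$. For $\varepsilon=0$ the iterates converge linearly to $u$.
\end{theorem}

\begin{proof}
Write $\mu=u-u^k=\sum\kappa_j$ as a cluster sum with $\eta=\min\{\rho-\rho',\rho'/4\}$. If $\kappa_j$ contains a droplet of $u$, let $x_j$ be its position. Let $Q=t+[0,R']^2$, where $R'=R-2\rho'$. Put $\theta_j(t)=1$ if $x_j\in Q$, or if $\kappa_j$ is a single droplet of $u^k$ at distance less than $\rho'$ from $Q$. Otherwise put $\theta_j(t)=0$. Then $\mu_t=\sum\theta_j(t)\kappa_j$ is supported in a square of side $R$.

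The cloud $u^k+\mu_t$ is admissible. It consists of the droplets of $u$ in $Q$ and some droplets of $u^k$. Each of the latter either has distance at least $\rho'$ from $Q$, or lies within $\rho-\rho'$ of a droplet of $u$ outside $Q$.

Let $s=v-Au^k$, and suppose $\norm s>2\varepsilon$. Then $\norm{s-A\mu}\le\varepsilon\le\norm s/2$, and the stability estimate for $A$ gives $E_1(\mu)\le C\norm s^2$. Adding $\mu_t$ decreases the squared residual by
\[
\Delta(t)=2\ip s{A\mu_t}-\norm{A\mu_t}^2 .
\]
For all $i,j$, including $i=j$, we have $R'^{-2}\int\theta_i\theta_j\,dt=1+O((1+|x_i-x_j|)/R)$. Hence~\eqref{eq:low} yields
\[
R'^{-2}\int\Delta(t)\,dt\ge2\ip s{A\mu}-\norm{A\mu}^2-\frac CR\norm s^2
=\norm s^2-\norm{s-A\mu}^2-\frac CR\norm s^2\ge\frac12\norm s^2
\]
if $R$ is large. The function $\Delta$ vanishes outside a set of area $4|\Omega|$. So some window reduces $\norm s^2$ by at least the fraction $R'^2/(8|\Omega|)$. This gives the number of steps and the linear convergence. At termination $\norm{A\mu}\le3\varepsilon$, and the stability estimate gives the error bound.
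\end{proof}

If $C\varepsilon<\frac12\min|\alpha_j|$, discarding the amplitudes of modulus below $\frac12\min|\alpha_j|$ leaves exactly $N$ droplets. The $j$-th of them lies within $C\rho'\varepsilon/|\alpha_j|$ of $x_j$. By theorem~\ref{thm:main}(iii), no method can distinguish all clouds with a Lipschitz bound independent of $\Omega$ when $\rho\le\rho_*$.

\section{Resolution Bounds for Volumes, Sheets and Jets}\label{sec:ex}

\subsection*{Analysis}

For droplets in several planes, the estimates of section~\ref{sec:twin} determine the critical density up to a factor $\sqrt3$.

\begin{proposition}\label{prop:vol}
Let $0<z_1<\dots<z_m\le z$, and let $S_1,\dots,S_m\subset\R^2$ be separated sets with $\sum_jD^+(S_j)<1/(2\lambda z)$. Then for all clouds $u_j$ on $S_j$, the sum of all squared amplitudes is at most $C\norm{\sum_j\chi*\operatorname{Re}(h_{z_j})*u_j}^2$.
\end{proposition}

\begin{proof}
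Put $t_j=\lambda z_j\le\frac12$. Let $U^t$ have the multiplier $\exp(-\iota\pi t|\xi|^2)$, and let $H=\sum_j(U^{t_j}+U^{-t_j})u_j$. Rescaling~\eqref{eq:twin} gives, for $t\ne0$ and uniformly in $x$,
\[
\sum_{y\in S_j}|U^tw_T(x-y)|\le|t|D^+(S_j)+o(1).
\]
Consider the Gram matrix of the atoms $U^{\pm t_j}\delta_y$, $y\in S_j$, with respect to $\ip\cdot\cdot_T$. It has unit diagonal, and its absolute off-diagonal row sums are at most
\[
\max_i\sum_j(|t_i-t_j|+t_i+t_j)D^+(S_j)+o(1)\le\sum_jD^+(S_j)+o(1).
\]
Thus $\sum\alpha^2\le C\norm H_T^2$ for large $T$. Now insert the first inequality of~\eqref{eq:fejer}. Since $|\widehat H|^2\le4m\sum|\widehat u_j|^2$, the term with $p$ is at most $(C/J+o(1))\sum\alpha^2$ and can be absorbed. The other term is at most $C_T\norm{\chi*H}^2$.
\end{proof}

By proposition~\ref{prop:hex} the conclusion can fail at total density $\sqrt3/(2\lambda z)$.

\subsection*{Numerical Values}

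The setup of~\cite{DLT} has $\lambda=0.6328\,\mu$m, $z=200$\,mm and $r=50\,\mu$m. For a sheet of droplets, theorem~\ref{thm:main} gives
\[
\rho_*\approx581\,\mu\text{m},\qquad\nu_*\approx3.42\ \text{droplets per mm}^2 .
\]
Since $r<\rho_*/8$, remark~\ref{rem:nonlinear} applies to these droplets. The simulations in~\cite{DLT} use distances of about $721\,\mu$m and $360\,\mu$m. The first distance suffices for every planar arrangement, and the second does not. Both suffice for a jet, since separated droplets on a line satisfy theorem~\ref{thm:main}(i) for large $L$. This agrees with the stability for strips in~\cite{MH}.

\section{Conclusion and Future Prospects}

We determined the resolution power and the critical concentration of linearized droplet holography in one plane, and we showed that a greedy method reaches the resolution power. Both values describe the worst case. By theorem~\ref{thm:supp}, much denser supports remain stable if they avoid large approximate pieces of rational lattices.

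The thresholds are explicit, but the Lipschitz constant and the window size come from a compactness argument. We have no numerical bound for them, and we do not know how they behave as $\rho\downarrow\rho_*$ or $r\to0$. It also remains open whether the constant $1$ in proposition~\ref{prop:vol} can be raised to $\sqrt3$. Finally, remark~\ref{rem:nonlinear} shows that the hexagonal ambiguity persists for the exact intensity. Whether $\rho>\rho_*$ is sufficient in the nonlinear model is a further question.

\begin{thebibliography}{99}
\bibitem{BK} M.~V. Berry and S.~Klein. Integer, fractional and fractal Talbot effects. \emph{J. Mod. Opt.} 43 (1996), 2139--2164.
\bibitem{Beurling} A.~Beurling. \emph{Collected Works, Vol.~2: Harmonic Analysis}. Birkh\"auser, 1989.
\bibitem{CM} S.~Chen and A.~Moitra. Algorithmic foundations for the diffraction limit. \emph{Proc. STOC} 2021. arXiv:2004.07659.
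\bibitem{DLT} L.~Denis, D.~A. Lorenz and D.~Trede. Greedy solution of ill-posed problems: error bounds and exact inversion. \emph{Inverse Problems} 25 (2009), 115017. arXiv:0904.0154.
\bibitem{DS} D.~L. Donoho and P.~B. Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.} 49 (1989), 906--931.
\bibitem{Jarnik} V.~Jarn\'{\i}k. \"Uber die Gitterpunkte auf konvexen Kurven. \emph{Math. Z.} 24 (1926), 500--518.
\bibitem{Katznelson} Y.~Katznelson. \emph{An Introduction to Harmonic Analysis}. 3rd edition, Cambridge University Press, 2004.
\bibitem{Krengel} U.~Krengel. \emph{Ergodic Theorems}. De Gruyter, 1985.
\bibitem{LO1} N.~Lev and A.~Olevskii. Quasicrystals and Poisson's summation formula. \emph{Invent. Math.} 200 (2015), 585--606.
\bibitem{LO2} N.~Lev and A.~Olevskii. Fourier quasicrystals and discreteness of the diffraction spectrum. \emph{Adv. Math.} 315 (2017), 1--26. arXiv:1512.08735.
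\bibitem{LST} D.~A. Lorenz, S.~Schiffler and D.~Trede. Beyond convergence rates: exact recovery with Tikhonov regularization with sparsity constraints. \emph{Inverse Problems} 27 (2011), 085009. arXiv:1001.3276.
\bibitem{MH} S.~Maretzke and T.~Hohage. Stability estimates for linearized near-field phase retrieval in X-ray phase contrast imaging. \emph{SIAM J. Appl. Math.} 77 (2017), 384--408.
\bibitem{Montgomery} W.~D. Montgomery. Self-imaging objects of infinite aperture. \emph{J. Opt. Soc. Am.} 57 (1967), 772--778.
\bibitem{Oler} N.~Oler. An inequality in the geometry of numbers. \emph{Acta Math.} 105 (1961), 19--48.
\bibitem{Soulez} F.~Soulez, L.~Denis, C.~Fournier, \'E.~Thi\'ebaut and C.~Goepfert. Inverse-problem approach for particle digital holography: accurate location based on local optimization. \emph{J. Opt. Soc. Am. A} 24 (2007), 1164--1171.
\bibitem{Tropp} J.~A. Tropp. Greed is good: algorithmic results for sparse approximation. \emph{IEEE Trans. Inform. Theory} 50 (2004), 2231--2242.
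\bibitem{Weyl} H.~Weyl. \"Uber die Gleichverteilung von Zahlen mod.\ Eins. \emph{Math. Ann.} 77 (1916), 313--352.
\bibitem{WW} J.~T. Winthrop and C.~R. Worthington. Theory of Fresnel images. I. Plane periodic objects in monochromatic light. \emph{J. Opt. Soc. Am.} 55 (1965), 373--381.
\end{thebibliography}

\end{document}
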